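# Linear prediction with self-masked missing values: minimax rate and a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction in the Gaussian linear model when each feature goes missing with a probability that depends on its own value. We determine how many samples, and how large a network, this task requires. When the $d$ masking functions are unknown and arbitrary, the minimax excess risk is $(d^2+d/\sqrt\lambda)/n$ up to logarithms, where $\lambda$ bounds the eigenvalues of the covariance from below. The $2^d$ patterns thus carry no exponential statistical cost. Their computational cost obeys a dichotomy. If the masking function is log-concave, networks of polynomial size approximate the Bayes predictor. For *every* other masking function, assuming that sparse parities with noise are exponentially hard, there are well-conditioned models in which the Bayes predictor explains 99% of the variance and no network of size $2^{cd}$, of any depth, explains more than 1%. Probit masking is on the easy side. Probit masking combined with completely random loss is on the hard side.

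## 1 Introduction

A predictor deployed on incomplete records faces up to $2^d$ patterns of missing values. Le Morvan et al. (2020a) showed that this is a real difficulty even when the response is linear in the features. In a Gaussian pattern-mixture model, their Bayes predictor has one affine piece per pattern. They estimate it from exponentially many samples and represent it with $2^d$ hidden units. They also ran experiments under probit *self-masking*, a missing-not-at-random mechanism outside their theory. There, a small multilayer perceptron given zero-imputed data and the mask did best, and they recommended this approach as robust to the mechanism. This raises two questions. Can one predict well under unknown self-masking without exponentially many samples? Can a network of reasonable size do so?

To our knowledge, both have remained open. Imputation followed by a universal learner is consistent, but without a rate (Le Morvan et al., 2021). Le Morvan et al. (2020b) design networks for masking functions of Gaussian shape, which keep the Bayes predictor affine on each pattern. The minimax theory of Ayme et al. (2022) also concerns pattern-wise affine predictors, and its rates are exponential in $d$ when many patterns are likely. Other work on self-masking concerns identification and parameter estimation (Mohan et al., 2018; Sportisse et al., 2020; Li et al., 2022), with polynomial-time algorithms when the mechanism is known (Bhattacharyya et al., 2025). Recent statistical and computational lower bounds concern estimation under adversarial missingness (Verchand et al., 2026; Caramanis et al., 2026).

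We first express the Bayes predictor through smoothed masking functions. We then derive the minimax rate, with no assumption of smoothness, positivity or identifiability on the mechanism. Our main result classifies all masking functions by the size of the networks they require. The size is polynomial for log-concave functions and, under a cryptographic assumption, exponential for all others, even when every parameter is known.

## 2 Problem setting

**Notation.** The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing. The vector $Z$ is $X$ with its missing entries replaced by $\mathtt{na}$, and $obs$ and $mis$ are its sets of observed and missing indices. We write $\phi_\tau$ for the $\mathcal N(0,\tau^2)$ density, $\phi=\phi_1$, $\Phi$ for the standard normal distribution function, and $T_L$ for clipping to $[-L,L]$. Variables named $\xi$ are fresh independent standard Gaussians. Constants $c,C>0$ are universal unless stated otherwise.

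**Assumption 2.1 (Self-masked Gaussian linear model).** We have $X\sim\mathcal N(\mu,\Sigma)$ and $Y=\beta_0+\langle X,\beta\rangle+\sigma_Y\xi$, with $\sigma_Y\ge0$. Given $(X,Y)$, the $M_j$ are independent and
$$\mathbb P(M_j=1\mid X,Y)=\psi_j(X_j)$$
for measurable *masking functions* $\psi_j:\mathbb R\to[0,1]$.

Every jointly Gaussian pair $(X,Y)$ has this linear form. Constant masking functions give data missing completely at random (MCAR).

The risk of a predictor is $R(f)=\mathbb E(Y-f(Z))^2$. It is minimized by $f^\star(Z)=\mathbb E[Y\mid Z]$, and the excess risk is $\mathcal E(f)=\mathbb E(f(Z)-f^\star(Z))^2$. An estimator $\hat f$ is built from $n$ independent copies of $(Z,Y)$.

**Definition 2.1 (Model class).** For $\lambda\in(0,1]$, the class $\mathcal P(d,\lambda)$ contains the models of Assumption 2.1 with $\mathbb EY^2\le1$, $\mathbb EX_j^2\le1$ for all $j$, and $\Sigma\succeq\lambda I$.

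## 3 Bayes predictor

Under self-masking, $f^\star$ need not be affine on any incomplete pattern. However, it depends on the mechanism only through $d$ smooth functions.

**Proposition 3.1 (Smoothed Bayes predictor).** Take a model in $\mathcal P(d,\lambda)$, and set $\tau^2=\lambda/6$ and $h_j=\psi_j*\phi_\tau$. There is a Gaussian density $g$ in the variable $u=(u_0,\dots,u_d)$ such that $f^\star(z)$ is the mean of $u_0$ under the probability measure
$$\nu_z(du)\ \propto\ g(u)\prod_{j\in obs}\phi_\tau(z_j-u_j)\prod_{j\in mis}h_j(u_j)\,du.\tag{1}$$
The mean of $g$ lies in $[-1,1]^{d+1}$. Its covariance satisfies $K\succeq\tau^2I$, $K_{00}\le2$, and $K_{jj}\le1$ for $j\ge1$.

The proof is in Appendix A.

## 4 Finite sample bounds

Let $\mathcal E_n(d,\lambda)=\inf_{\hat f}\sup_{\mathcal P(d,\lambda)}\mathbb E\,\mathcal E(\hat f)$ and $\ell=1+\log(nd/\lambda)$.

**Theorem 4.1 (Minimax rate).** For all $n,d,\lambda$,
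$$\mathcal E_n(d,\lambda)\le C\,\ell^{7/2}\ \frac{d^2+d/\sqrt\lambda}{n}.$$
There is a universal $\lambda_0>0$ such that, if $\lambda\le\lambda_0$ and $d\ge\log^3(1/\lambda)$, then for all $n$,
$$\mathcal E_n(d,\lambda)\ge c\,\min\Big\{1,\ \frac{d^2}{n}+\frac{d}{n\sqrt\lambda\,\log^4(1/\lambda)}\Big\}.$$

The upper bound, proved in Appendix A, is attained by empirical risk minimization over predictors of the form (1). The rate is $1/n$ up to logarithms, although the mechanism is infinite-dimensional.

If the mechanism is known, or is MCAR, the same proof gives $C\ell^2d^2/n$. The term $d/(n\sqrt\lambda)$ is therefore the price of not knowing the mechanism. Appendix B shows why it must be paid. A few self-masked features can reveal $Y$ modulo 1 to precision about $\sqrt\lambda$ while hiding its integer part. The weights of the remaining candidates then depend on the other masking functions at that resolution.

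## 5 Multilayer networks

### 5.1 A dichotomy

**Definition 5.1 (Size).** A *network* is a feed-forward composition, of any depth, of affine, ReLU and softmax layers, with input $(X\odot(1-M),M)$. It has *size* at most $S$ if it has at most $S$ units and parameters, and each parameter is bounded by $2^S$ in absolute value.

Fix one masking function $\psi$. For $\kappa\ge1$, let $\mathcal P_\psi(d,\kappa)$ contain the models with
$$\psi_1=\dots=\psi_d=\psi,\qquad |\mu_j|\le\kappa,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad Y\sim\mathcal N(0,1).$$
Dividing the features by $2\kappa$ maps this class into $\mathcal P(d,1/(4\kappa^3))$. We call $\psi$ *log-concave* if it agrees almost everywhere with a function whose logarithm, valued in $[-\infty,0]$, is concave.

Our lower bound uses the exponential form of the sparse learning-parity-with-noise (LPN) assumption.

**Assumption 5.1 (Sparse LPN).** There is $\eta\in(0,1/2)$ with the following property. For every integer $A\ge2$ there are constants $\Delta,c_0>0$ and, for all large $k$, a matrix $H\in\{0,1\}^{Ak\times k}$ with at most $\Delta$ ones in each row and column, such that no Boolean circuit of size $2^{c_0k}$ distinguishes $Hs+e\bmod2$ from a uniform string with advantage $2^{-c_0k}$. Here $s$ is uniform on $\{0,1\}^k$ and $e$ has independent Bernoulli$(\eta)$ entries.

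The assumption originates with Alekhnovich (2003). Applebaum et al. (2017) conjecture this level of security for every sparse matrix in which a linear dependence among rows requires $\Omega(k)$ rows. Regular low-density parity-check codes supply such matrices.

**Theorem 5.1 (Dichotomy).** Let $\psi:\mathbb R\to[0,1]$ be measurable and let $\epsilon\in(0,1/2)$.

1. If $\psi$ is log-concave, every model in $\mathcal P_\psi(d,\kappa)$ admits a ReLU network $f$ of size $(d\kappa/\epsilon)^C$ with $\mathcal E(f)\le\epsilon$.
2. If $\psi$ is not log-concave and Assumption 5.1 holds, there are $\kappa,c>0$, depending on $\psi$ and $\epsilon$, such that for all large $d$ some model in $\mathcal P_\psi(d,\kappa)$ has
$$R(f^\star)\le\epsilon,\qquad\text{but}\qquad R(f)\ge1-\epsilon\ \text{ for every network } f\text{ of size at most }2^{cd}.$$
3. For every $\psi$, every model in $\mathcal P_\psi(d,\kappa)$ admits a network $f$ of size $2^{C'd}$ with $\mathcal E(f)\le\epsilon$, where $C'$ depends on $\psi,\kappa,\epsilon$.

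Parts 1 and 3 follow from known sampling results and are proved in Appendix C. Part 2 is proved in Appendix D. It bounds what a network can represent, so it holds for any training method and any amount of data. Yet by Theorem 4.1, about $d^2$ samples suffice to learn these same models with unlimited computation.

**Example 5.1 (The two sides).** Constant, probit, logistic and Gaussian-shaped masking functions are log-concave, as is a one-sided detection limit $\mathbb 1_{x>1}$. A two-sided limit $\mathbb 1_{|x|>1}$ is not. Neither is any function that is bounded away from zero and not almost everywhere constant, because a bounded concave function on $\mathbb R$ is constant. In particular, $\psi=q+(1-q)\Phi$ is hard for every $q\in(0,1)$. This is probit masking followed by MCAR loss at rate $q$.

### 5.2 Main ideas of the lower bound

Suppose that $\psi(b+t)\psi(b-t)>\psi(b)^2$. Attach many features of the form $b\pm G$ to one Gaussian variable $G$. If any of them is observed, $G$ is revealed. If all are missing, the violation of log-concavity is amplified, and $G$ concentrates near two opposite values. Missingness has then created a hidden fair bit.

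Sums of such bits provide secret parities, and also wide integer-valued pads. Adding a pad to a linear form hides almost everything about it except its value modulo 1. We use this to encrypt Gaussian responses with noisy sparse parities. The Bayes predictor decrypts them by exhaustive search.

All gadgets have constant size, which keeps $\kappa$ bounded and $d$ linear in the key length $k$. Each gadget therefore leaks some information. We bound the total leak, in relative entropy, by a small multiple of $k$, which exponential security can absorb.

Periodic structure hidden in Gaussians also underlies continuous LWE (Bruna et al., 2021), and Gupta et al. (2024) prove cryptographic hardness of posterior sampling for specially built priors. Here the prior is a well-conditioned Gaussian, and the only nonlinearity is the prescribed function $\psi$.

## 6 Discussion and conclusion

Empirical risk minimization needs only polynomially many samples under every self-masking mechanism, when the conditioning is polynomial. In that sense it is as robust as Le Morvan et al. (2020a) suggested. Under Assumption 5.1, networks of polynomial size share this robustness exactly when the masking function is log-concave, which includes the probit case they tested.

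These are worst-case results. The constants $\kappa$ and $1/c$ in Theorem 5.1 are very large, so the theorem does not predict failure on typical data sets. The estimator of Theorem 4.1 is not efficient. It remains to find, for a given $\psi$, the smallest condition number at which hardness appears.

## References

Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science*.

Alekhnovich (2003). More on average case vs approximation complexity. *FOCS*.

Applebaum, Damgård, Ishai, Nielsen and Zichron (2017). Secure arithmetic computation with constant computational overhead. *CRYPTO*.

Ayme, Boyer, Dieuleveut and Scornet (2022). Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.

Bhattacharyya, Daskalakis, Gouleakis and Wang (2025). Learning high-dimensional Gaussians from censored data. *AISTATS*.

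Brascamp and Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis*.

Bruna, Regev, Song and Tang (2021). Continuous LWE. *STOC*.

Caramanis, Kalavasis and Kouridakis (2026). Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.

Dalalyan and Karagulyan (2019). User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Processes and their Applications*.

Gupta, Jalal, Parulekar, Price and Xun (2024). Diffusion posterior sampling is computationally intractable. *ICML*.

Györfi, Kohler, Krzyżak and Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Le Morvan, Prost, Josse, Scornet and Varoquaux (2020a). Linear predictor on linearly-generated data with missing values: non consistency and solutions. *AISTATS*.

Le Morvan, Josse, Moreau, Scornet and Varoquaux (2020b). NeuMiss networks: differentiable programming for supervised learning with missing values. *NeurIPS*.

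Le Morvan, Josse, Scornet and Varoquaux (2021). What's a good imputation to predict with missing values? *NeurIPS*.

Li, Miao, Shpitser and Tchetgen Tchetgen (2022). A self-censoring model for multivariate nonignorable nonmonotone missing data. arXiv:2207.08535.

Mohan, Thoemmes and Pearl (2018). Estimation with incomplete data: the linear case. *IJCAI*.

Otto and Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Functional Analysis*.

Sportisse, Boyer and Josse (2020). Estimation and imputation in probabilistic principal component analysis with missing not at random data. *NeurIPS*.

Verchand, Pensia, Haque and Kuditipudi (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

---

# Supplementary materials

Auxiliary symbols are local to each proof.

## A Proofs of Proposition 3.1 and of the upper bound in Theorem 4.1

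### A.1 Proof of Proposition 3.1

Let $\Gamma$ be the covariance of $(Y+\xi_0,X)$. For $a\in\mathbb R^d$ and $b\in\mathbb R$, put
$$v=\operatorname{Var}\big(a^\top X+b(Y+\xi_0)\big)=\operatorname{Var}(a^\top X+bY)+b^2.$$
Then $b^2\le v$ and $\lambda|a|^2\le\operatorname{Var}(a^\top X)\le2v$. Hence $\Gamma\succeq(\lambda/3)I$, and $K=\Gamma-\tau^2\operatorname{diag}(0,1,\dots,1)$ satisfies $K\succeq\tau^2I$.

Let $U$ be Gaussian with mean $(\mathbb EY,\mu)$, covariance $K$ and density $g$. We can realize $Y+\xi_0=U_0$ and $X_j=U_j+\tau\xi_j$. Then $f^\star(Z)=\mathbb E[U_0\mid Z]$, and $(U,Z)$ has density
$$p(u,z)=g(u)\prod_{j\in obs}(1-\psi_j(z_j))\,\phi_\tau(z_j-u_j)\prod_{j\in mis}h_j(u_j).\tag{2}$$
The factors $1-\psi_j(z_j)$ cancel on conditioning on $Z=z$. ∎

### A.2 Upper bound

Let $\delta=1/(2nd)$. Choose $L=C\sqrt\ell$ so that $\mathbb E(Y-T_LY)^2$, $\mathbb E(U_0-T_LU_0)^2$ and all $\mathbb P(|U_j|>L)$ are at most $\delta$.

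**Stability.** Take a density $\tilde g$ and functions $0\le\tilde h_j\le h_j$. Let $\tilde f(z)$ be the mean of $T_Lu_0$ under (1) with $\tilde g,\tilde h_j$ in place of $g,h_j$, and set it to $0$ if the normalizer vanishes. Make the same replacement in (2), keeping the true factors $1-\psi_j$, to define $\tilde p$. Replacing first the $h_j$ and then $g$ shows that
$$\|p-\tilde p\|_1\le\sum_j\mathbb E(h_j-\tilde h_j)(U_j)+\|g-\tilde g\|_1=:D.$$
Put $f_L(Z)=\mathbb E[T_LU_0\mid Z]$. Since $\int(\tilde f(z)-T_Lu_0)\,\tilde p(u,z)\,du=0$,
$$(\tilde f-f_L)(z)\int p(u,z)\,du=\int(\tilde f(z)-T_Lu_0)\,(p-\tilde p)(u,z)\,du.$$
Thus $\mathbb E|\tilde f-f_L|\le2LD$, and $\mathcal E(\tilde f)\le8L^2D+2\delta$.

**A finite class.** Round the mean and covariance of $g$ on a grid of mesh $(\lambda\delta)^C$. By the Gaussian relative entropy formula and Pinsker's inequality, this gives $\|g-\tilde g\|_1\le\delta$, with at most $\exp(Cd^2\ell)$ possibilities.

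Differentiating the Gaussian kernel gives $|h_j^{(r)}|\le\tau^{-r}\,\mathbb E|\mathrm{He}_r(\xi)|\le\tau^{-r}\sqrt{r!}$, where $\mathrm{He}_r$ is the Hermite polynomial. So the Taylor coefficients of $x\mapsto h_j(u+\tau x)$ lie in $[-1,1]$.

Cover $[-L,L]$ by intervals of length $\tau$. On each, expand $h_j$ at the midpoint to degree $\lceil\log_2(1/\delta)\rceil$, round these coefficients to multiples of $\delta$, subtract $3\delta$, and take the positive part. Set $\tilde h_j=0$ outside $[-L,L]$. Then $0\le\tilde h_j\le h_j$ everywhere, and $h_j-\tilde h_j\le6\delta$ on $[-L,L]$. There are at most $\exp(C\lambda^{-1/2}\ell^{5/2})$ possibilities for each $j$.

We obtain a class $\mathcal F$ of predictors bounded by $L$, with
$$\log|\mathcal F|\le C\big(d^2\ell+d\lambda^{-1/2}\ell^{5/2}\big).$$
For every model, some member has $D\le8d\delta$, hence excess risk at most $C\ell/n$.

**Selection.** Let $\hat f$ minimize $\sum_i(T_LY_i-f(Z_i))^2$ over $\mathcal F$, and put $m_L=\mathbb E[T_LY\mid Z]$. The oracle inequality for finite classes (Györfi et al., 2002, Theorem 7.1) states that
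$$\mathbb E\|\hat f-m_L\|_2^2\le2\min_{f\in\mathcal F}\|f-m_L\|_2^2+CL^2\,\frac{1+\log|\mathcal F|}{n}.$$
As $\|m_L-f^\star\|_2^2\le\delta$, the bound follows. ∎

## B Proof of the lower bound in Theorem 4.1

It suffices to prove the bound for each of the two terms separately. A small $\lambda_0$ forces $d$ to be large. Unused features are taken independent and always observed.

### B.1 The term $d^2/n$

Let $p=\lfloor d/2\rfloor$. Take independent standard Gaussians $Y$ and $V_1,\dots,V_p$. The features are $V$, always observed, and $X'_j=Y+\langle\theta_j,V\rangle+\xi_j$ for $j\le p$, each observed with constant probability $1/p$.

At least half of all $p\times p$ sign matrices have operator norm at most $C\sqrt p$. A Hamming ball of radius $p^2/4$ contains a fraction at most $e^{-p^2/8}$ of all sign matrices. We can therefore choose $e^{p^2/8}/2$ matrices of norm at most $C\sqrt p$ at mutual distance at least $p^2/4$. Multiply them by $\gamma/\sqrt p$, with $\gamma\le1$, to get matrices $\Theta$ with rows $\theta_j$. These have bounded operator norm, so after halving the features all the models lie in $\mathcal P(d,\lambda_0)$.

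Given $Y$, $V$ and the mask, the observed $X'_j$ have identity covariance. So the relative entropy between two models is $\|\Theta-\Theta'\|_F^2/(2p)\le2\gamma^2$ per sample.

With probability at least $1/(ep)$, $X'_j$ is the only observed coordinate of $X'$. The Bayes predictor is then $(X'_j-\langle\theta_j,V\rangle)/2$. Put $D_j=\langle\theta_j-\theta'_j,V\rangle$, a Gaussian of variance at most 4. Integrating against the smaller of the two densities of $Z$ gives, for every $f$,
$$\mathcal E_\Theta(f)+\mathcal E_{\Theta'}(f)\ge\frac{c}{p}\sum_j\mathbb E\big[D_j^2\,\Phi(-|D_j|/\sqrt8)\big]\ge\frac{c'}{p}\|\Theta-\Theta'\|_F^2\ge c'\gamma^2.$$
Fano's inequality with $\gamma^2=\min\{1,p^2/(64n)\}$ concludes.

### B.2 The term $d/(n\sqrt\lambda)$

We may assume $\lambda\le d^{-2}$, since otherwise the first term dominates. Here $o(1)$ refers to $\lambda\to0$, uniformly in $d$ and $n$. Set
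$$J=\lceil\log_2(1/\lambda)\rceil,\qquad m=\lfloor J^2/100\rfloor,\qquad \sigma=J^2\sqrt\lambda,\qquad p=\lfloor d/4\rfloor.$$
Choose the integer $I$ so that $\delta=2^{-I}\in[J^2\sigma,2J^2\sigma)$. Then $\delta=o(1)$ and $I+1\le J$. Define $t$ by $\phi(t)/t=1/p$, so that $1\le t^2\le J$.

**The features.** Let $Y$, $G_{ir}$ ($0\le i\le I$, $r\le m$) and $V_j$ ($j\le p$) be independent standard Gaussians. The features are the $G_{ir}$, the $V_j$, and
$$B_i=J^{-1/2}Y+\sum_rG_{ir}+\sigma\xi_i,\qquad X'_j=V_j+Y/t+\sigma\xi'_j.$$
There are at most $J^3/50+d/2\le d$ of them, each of variance at most $3m$.

A linear form with coefficients $a$ on $(G,V)$ and $b$ on $(B,X')$ has variance at least $|a+A^\top b|^2+\sigma^2|b|^2$, for a matrix $A$ with $\|A\|^2=m$. So the covariance is at least $\sigma^2/(5m)$ times the identity. Dividing the features by $\sqrt{3m}$ puts the model in $\mathcal P(d,\lambda)$.

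The $B_i$ and $V_j$ are always observed. With $s_i=J^{-1/2}2^{-i}$, the feature $G_{ir}$ is missing exactly when it is within $s_i/(2J)$ of $s_i\mathbb Z$. Let $Z'$ be the masked version of $(G,B)$, let $\nu$ be the law of $Y$ given $Z'$, and let $\bar y$ be its mean.

**Step 1: $Z'$ determines $Y$ modulo 1.** Each $G_{ir}$ is missing with probability $(1+o(1))/J$. By Chernoff's bound, with probability $1-o(1)$ every level $i$ has between $1$ and $J/10$ missing entries and satisfies $|\sigma\xi_i|\le s_i/20$. On this event, subtracting the observed $G_{ir}$ from $B_i$ gives $Y$ modulo $2^{-i}$, with error at most $2^{-i}/10$.

Let $\hat y_0$ be a representative of the level-0 value. Let $\hat y_i$ be the representative of the level-$i$ value nearest to $\hat y_{i-1}$. By induction, $\operatorname{dist}(Y-\hat y_i,\mathbb Z)\le2^{-i}/10$ for every $i\le I$.

**Step 2: $Z'$ does not determine $Y$.** Suppose that every level has a missing entry. Add $1$ to $Y$ and subtract $J^{-1/2}$ from the first missing entry of each level. This leaves $Z'$ unchanged, and translates the underlying standard Gaussian vector by a vector of squared norm at most 2.

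Conditionally on an orbit of this translation, the position along the orbit has a discrete Gaussian law. Its second largest weight is at least $1/e$ times the largest, so no weight exceeds $3/4$. At most one point of the orbit has $|Y-\bar y|<1/2$. Hence $\mathbb P(|Y-\bar y|\ge1/2)\ge1/4-o(1)$.

With probability at least $1/5$, we therefore have $|Y-\bar y|\ge1/2$, $|Y|\le3$, and $Y$ within $\delta/10$ of one of at most seven points determined by $Z'$. So there is a $Z'$-measurable point $y^*$, with $|y^*|\le4$ and $|y^*-\bar y|\ge0.4$, such that $I^*=[y^*-\delta/10,\,y^*+\delta/10]$ satisfies $\mathbb E\,\nu(I^*)\ge1/35$. By Markov's inequality, with probability at least $1/140$,
$$\nu(I^*)\ge1/70\qquad\text{and}\qquad\int y^2\,d\nu\le140.\tag{3}$$

**Step 3: the unknown masking functions.** Split the window $[t,t+1/t]$ into $1/\delta$ equal cells. The feature $X'_j$ is always missing outside the window. In cell $b$ it is observed with probability $\rho(1+\gamma\omega_{jb})$. Here $\omega_{jb}\in\{0,1\}$ is unknown, $\gamma\le1$, and $\rho\le1/4$ is a universal constant chosen below. The law of $(Z',V)$ does not depend on $\omega$.

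The variance of $X'_j$ lies in $[1,1+2/t^2]$. On the window, its density is therefore at most $et/p$, and $\mathbb E[\,|Y|\mid X'_j]\le3$. Put
$$\Lambda(y)=\sum_j\mathbb P(X'_j\in\text{window}\mid V_j,\,Y=y).$$
Then $\mathbb E\int(1+|y|)\Lambda\,d\nu\le4e$.

Given $Z'$, the points $V_j+y^*/t$ are independent, and each lies in the middle third of some cell with probability at least $c/p$. Hence there is an event $\mathcal A$, determined by $(Z',V)$ and of probability at least $c_1$, on which:

- (3) holds;
- some $V_j+y^*/t$ lies in the middle third of some cell $b$;
- $\int(1+|y|)\Lambda\,d\nu\le C_1$.

The constants $c_1,C_1$ are universal and do not depend on $\rho$.

**Step 4: one bit moves the prediction.** Fix $(Z',V)\in\mathcal A$ and the first such pair $(j,b)$. Let $z$ be the corresponding input with all of $X'$ missing, and define
$$\nu_\omega(dy)=\mathbb P_\omega(\text{all of }X'\text{ is missing}\mid V,\,Y=y)\,\nu(dy).$$
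The Bayes prediction $f_\omega(z)$ is the mean of $\nu_\omega$ after normalization. We have $\int(1+|y|)\,d(\nu-\nu_\omega)\le2\rho C_1$. For small enough $\rho$, and every $\omega$, this gives
$$\nu_\omega(\mathbb R)\ge1/2,\qquad\nu_\omega(I^*)\ge1/100,\qquad|f_\omega(z)-\bar y|\le0.1.$$

Let $\omega,\omega'$ differ only in that $\omega_{jb}=0$ and $\omega'_{jb}=1$. Then $\nu_\omega-\nu_{\omega'}=\rho\gamma\,q(y)\,\tilde\nu(dy)$, where $q(y)=\mathbb P(X'_j\in\text{cell }b\mid V_j,Y=y)$ and $\nu_\omega\le\tilde\nu\le\nu$. Consequently
$$\big(f_\omega(z)-f_{\omega'}(z)\big)\,\nu_\omega(\mathbb R)=\rho\gamma\int\big(y-f_{\omega'}(z)\big)\,q(y)\,\tilde\nu(dy).$$
Since $t\sigma=o(\delta)$, we have $q\ge1/2$ on $I^*$, and $q=o(1)$ uniformly on $\{|y-y^*|\ge0.1\}$. On $\{|y-y^*|<0.1\}$, the factor $y-f_{\omega'}(z)$ has constant sign and modulus at least $0.2$. Using (3) for the remaining region,
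$$|f_\omega(z)-f_{\omega'}(z)|\ge\rho\gamma\,(10^{-3}-o(1)).$$

**Step 5: that bit cannot be learned.** The feature $X'_j$ falls in cell $b$ with probability at most $e\delta/p$. Even with all values revealed, the relative entropy between the training samples under $\omega'$ and $\omega$ is at most $en\delta\gamma^2/p$. Take $\gamma^2=\min\{1,p/(6n\delta)\}$. The total variation distance is then at most $1/2$.

Pairing each $\omega$ with $\omega'$, the two-point inequality shows that the average over $\omega$ of $\mathbb E_\omega(\hat f(z)-f_\omega(z))^2$ is at least $c\gamma^2$. Integrate over $\mathcal A$ and use $\nu_\omega(\mathbb R)\ge1/2$. The average excess risk is at least $c'\gamma^2$. Since $\delta\le2J^4\sqrt\lambda$, the claim follows. ∎

## C Proof of Theorem 5.1, parts 1 and 3

Rescale the model into $\mathcal P(d,1/(4\kappa^3))$ and use the notation of Appendix A.1. If $\psi=0$ almost everywhere, $f^\star$ is affine. Otherwise every $h_j$ is positive.

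**Part 1.** We use two facts about a law $\tilde\nu\propto e^{-\tilde F}$ on $\mathbb R^{d+1}$, where $\tilde F$ is $m$-strongly convex and has an $m'$-Lipschitz gradient. Let $W_2$ be the Wasserstein distance.

- If $\nu\propto e^{-F}$, then $W_2^2(\nu,\tilde\nu)\le m^{-2}\,\mathbb E_\nu|\nabla F-\nabla\tilde F|^2$ (Otto and Villani, 2000).
- For $s\le1/m'$, the chain $u\leftarrow u-s\nabla\tilde F(u)+\sqrt{2s}\,\xi$ is, after $t$ steps, within $W_2$-distance $(1-ms)^tD_0+2(m'/m)\sqrt{s(d+1)}$ of $\tilde\nu$. Here $D_0$ is the initial distance (Dalalyan and Karagulyan, 2019).

By Prékopa's theorem, $h_j$ is log-concave. Also, $h_j(u)e^{u^2/(2\tau^2)}$ is a Laplace transform, hence log-convex. So $\chi_j=-h_j'/h_j$ is nondecreasing and $\tau^{-2}$-Lipschitz. Moreover $\chi_j(U_j)=-\tau^{-1}\mathbb E[\xi_j\mid U,M_j=1]$, which gives $\mathbb E[M_j\chi_j(U_j)^4]\le3\tau^{-4}$.

Write $\nu_z\propto e^{-F}$. With $e_j$ the coordinate vectors,
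$$\nabla F(u)=K^{-1}(u-\mathbb EU)+\sum_{j\in obs}\frac{u_j-z_j}{\tau^2}\,e_j+\sum_{j\in mis}\chi_j(u_j)\,e_j.$$
For an integer $L$, define $\nabla\tilde F$ by two changes. Clip the coefficients of the first sum at $L$. Replace $\chi_j$ by the piecewise linear interpolant of $T_L\chi_j$ on the grid of mesh $1/L$ in $[-L,L]$, extended by constants.

Then $\tilde F$ satisfies the conditions above with $m=1/(d+2)$ and $m'=2\tau^{-2}$. Clipping changes a number $x$ by at most $x^2/L$, and the interpolation error at $u_j$ is at most $\tau^{-2}(1+u_j^2)/L$. Therefore
$$\mathbb E|\nabla F(U)-\nabla\tilde F(U)|^2\le Cd\,\tau^{-4}L^{-2}.$$

Start the chain at $\mathbb EU$, whose mean squared $W_2$-distance from $\nu_Z$ is at most $d+2$. By the two facts, values of $L$, $1/s$ and $t$ polynomial in $d\kappa/\epsilon$ bring that quantity below $\epsilon/30$. Averaging coordinate $0$ over $C/\epsilon$ independent chains then gives expected excess risk at most $\epsilon/3$.

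By Markov's inequality, we can fix the noise so that the excess risk is at most $\epsilon$ and the noise has polynomial norm. Each step is exactly a ReLU network of polynomial size, because for $|x|\le L$,
$$M_jx=\operatorname{ReLU}\big(x+L(2M_j-1)\big)-LM_j.\qquad∎$$

**Part 3.** Draw $u^1,\dots,u^N$ from $g$, and average the values $T_Lu^i_0$ with weights proportional to the likelihood factors in (1). Up to a term common to all $i$, the log-weights are affine in $(X\odot(1-M),M)$. This predictor is thus a network with one softmax layer.

Its mean squared error for $\mathbb E[T_LU_0\mid Z=z]$ is at most $4L^2\big(1+\chi^2(\nu_z\|g)\big)/N$ (Agapiou et al., 2017, Theorem 2.1). By data processing and a Gaussian computation,
$$1+\mathbb E\,\chi^2(\nu_Z\|g)\le1+\chi^2(P_{U,X}\|P_U\otimes P_X)=\tau^{-2d}\det\Sigma\le\tau^{-2d}.$$
Take $L$ large in terms of $\epsilon$, and $N=\lceil CL^2\tau^{-2d}/\epsilon\rceil$. Fix the $u^i$ by Markov's inequality, as in part 1. The parameters are small enough because $|\log h_j(u)|\le C(\psi,\kappa)(1+u^2)$. ∎

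## D Proof of Theorem 5.1, part 2

### D.1 A hidden bit

**Lemma D.1.** Suppose that $\psi$ is not log-concave, and let $\delta>0$. There are $x_0,v>0$ and $b_1,\dots,b_p\in\mathbb R$ such that $G\sim\mathcal N(0,v)$ and the even function $\Pi(x)=\prod_{i\le p}\psi(b_i+x_0x)\,\psi(b_i-x_0x)$ satisfy
$$\mathbb E\big[(|G|-1)^2\,\Pi(G)\big]<\delta^2\,\mathbb E\,\Pi(G).\tag{4}$$

*Proof.* We first show that $\psi(b+t)\psi(b-t)>\psi(b)^2$ on a set of pairs $(b,t)$ of positive measure. Suppose not. The essential form of the Prékopa–Leindler inequality (Brascamp and Lieb, 1976) states that, for nonnegative integrable $f_1,f_2$,
$$\int\operatorname*{ess\,sup}_t\sqrt{f_1(b+t)f_2(b-t)}\,db\ \ge\ \sqrt{\|f_1\|_1\|f_2\|_1}.$$
Apply it to $f_i(x)=\psi(x)\phi_\tau(x-u_i)$. It shows that the continuous function $\psi*\phi_\tau$ is midpoint log-concave, hence log-concave. Its lower limit as $\tau\to0$ is log-concave and equals $\psi$ almost everywhere, a contradiction.

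Choose a pair in this set such that $b$ and $b\pm t$ are Lebesgue points of $\psi$. Let $\mathbf b$ be uniform on a short interval centered at $b$, and put
$$\chi(x)=\mathbb E\,\psi(\mathbf b+x)\,\psi(\mathbf b-x).$$
This function is even, continuous and bounded. If the interval is short enough, $\chi(t)>\chi(0)$. So for all small $\gamma>0$, the function $\chi(x)e^{-\gamma x^2}$ attains a positive maximum, and not at $0$.

If $x$ is a maximizer for $\gamma$ and $x'$ is one for $\gamma'>\gamma$, multiplying the two optimality inequalities gives $x'^2\le x^2$. The intervals spanned by the squared maximizers thus have disjoint interiors, so all but countably many are single points. Fix a small $\gamma$ whose maximizers are exactly $\pm x_0$, with $x_0>0$.

By Laplace's method, the mean of $(|x|/x_0-1)^2$ under the density proportional to $(\chi(x)e^{-\gamma x^2})^p$ tends to $0$ as $p\to\infty$. Take $p$ such that it is below $\delta^2$, and set $v=1/(2p\gamma x_0^2)$. If $b_1,\dots,b_p$ are independent copies of $\mathbf b$, the mean of $\Pi(x)$ is $\chi(x_0x)^p$. Hence (4) holds on average over the $b_i$, and so for some choice of them. ∎

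### D.2 The model

Constants are fixed in the order
$$\alpha,\ \sigma,\ D,\ (\Delta,c_0),\ \epsilon',\ \nu_1,\ \gamma,\ \nu_2,\ \delta,\ \tau.$$
Each may depend on $\psi,\epsilon,\eta$ and the earlier ones, but not on $k$. Put $a=e^{-2\pi^2\sigma^2}$ and $J=\lceil a^{-3}\rceil$. The density of $\sigma\xi$ modulo 1 is
$$w(x)=\sum_{j\in\mathbb Z}\phi_\sigma(x-j)=1+2\sum_{j\ge1}a^{j^2}\cos(2\pi jx).$$
Choose $\alpha\in(0,1]$ small, then $\sigma$ large, so that
$$(2\pi\alpha)^4+\frac{a}{(2\pi\alpha)^2}\le\frac\epsilon8,\qquad a\le\frac\epsilon{96},\qquad(1-\eta)\min w\ge\eta\max w.\tag{5}$$

For an integer $D\ge2$, let $n=Dk$; no training sample appears in this proof. Take $H\in\{0,1\}^{Jn\times k}$ and $(\Delta,c_0)$ from Assumption 5.1. Split the rows of $H$ into $n$ blocks of size $J$, and let $l(r)$ be the block of row $r$.

**Gadgets.** A *gadget* is a variable $G$ from Lemma D.1, with the $2p$ features $b_i\pm x_0G+\tau\xi$, each having its own noise. It is *hidden* if all these features are missing. Let $\rho=\mathbb E\,\Pi(G)>0$.

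Given $G$, the probability of being hidden is $\Pi(G)$ with $\psi*\phi_\tau$ in place of $\psi$. This is again even in $G$. By dominated convergence, for small $\tau$ a gadget is hidden with probability in $[\rho/2,2\rho]$. Given that it is hidden, $G$ is symmetric and $\mathbb E(|G|-1)^2\le\delta^2$.

For each column $i$, create $\lceil\nu_1/\rho\rceil$ independent gadgets, and let $S_i$ be the sum of their variables. For each row $r$, create $\lceil\nu_2/\rho\rceil$ more, with sum $S'_r$. We take $\nu_1,\nu_2\ge1$. The numbers $N_i$ and $N'_r$ of hidden gadgets are binomial, with means in $[\nu_1/2,4\nu_1]$ and $[\nu_2/2,4\nu_2]$.

**Read-outs.** With independent standard Gaussians $V_1,\dots,V_n$, set
$$B_r=\frac14\sum_iH_{ri}S_i+\frac12S'_r+\alpha V_{l(r)}+\sigma\xi_r.$$
Add features $b'_j+B_r+\tau\xi$ for $j\le p'$, chosen so that all of them are missing with probability less than $\delta$.

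Such shifts exist. Since $\psi$ is not almost everywhere 1, we have $\psi*\phi<1$. With $\tau=0$ and random standard Gaussian shifts, the probability in question is $\mathbb E[(\psi*\phi)(B_r)^{p'}]$, which tends to $0$. The variables $B_r$ have at most $\Delta+1$ different laws, so one choice of shifts works for all rows. It still works for small $\tau$, by dominated convergence.

The number of features is a constant multiple of $k$. To reach any large $d$, append a bounded number of independent standard features, which we count among the gadget features. Every feature is masked by $\psi$.

The means are bounded. The covariance is $AA^\top+\tau^2I$, where $A$ has bounded entries and boundedly many nonzero entries in each row and column. So there is a constant $\kappa$ such that, for each $l$, the response $Y=V_l$ defines a model in $\mathcal P_\psi(d,\kappa)$. We show that one of these $n$ models has the required properties.

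**Reduction modulo 1.** Let $\mathcal G$ consist of the masked gadget features and the exact values of the non-hidden variables $G$. Define $\tilde B_r$ like $B_r$, but replace each non-hidden $G$ by $0$ and each hidden $G$ by $G+1$. The offset $O_r=B_r-\tilde B_r$ is a function of $\mathcal G$.

Let $K_i$ and $K'_r$ count the hidden variables that are positive. Given $\mathcal G$, they are independent, with laws $\mathrm{Bin}(N_i,1/2)$ and $\mathrm{Bin}(N'_r,1/2)$. Since $G+1=2\cdot\mathbb 1_{G>0}+(G-\operatorname{sign}G)$,
$$\tilde B_r=K'_r+t_r+\sigma\xi_r+\zeta_r,\qquad t_r=\frac12\sum_iH_{ri}K_i+\alpha V_{l(r)}.\tag{6}$$
The error $\zeta_r$ is a sum of terms that are independent and centered given $\mathcal G$. Hence $\mathbb E\zeta_r^2\le\delta^2(\Delta\nu_1+\nu_2)$.

Put $s_i=K_i\bmod2$. Then $\tilde B_r\equiv\theta_r+\zeta_r$ modulo 1, where
$$\theta_r=\tfrac12(Hs)_r+\alpha V_{l(r)}+\sigma\xi_r.$$

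### D.3 The Bayes risk is small

From $Z$ we know which gadgets are hidden. We recover every other $G$ with mean error $O(\tau)$. We also recover $B_r$ with mean error $O(\tau)$, outside an event of probability $\delta$. So there are functions $\hat\theta_r$ of $Z$ with
$$\mathbb E\big|e^{2\pi\mathrm i\hat\theta_r}-e^{2\pi\mathrm i\theta_r}\big|\le\iota,$$
where $\iota$ can be made arbitrarily small through $\delta$ and then $\tau$.

Let $x_r=(-1)^{(Hs)_r}$, $u_r=\cos2\pi\theta_r$ and $\hat u_r=\cos2\pi\hat\theta_r$. Then $\mathbb E[u\mid s]=a_1x$, with $a_1=e^{-2\pi^2(\sigma^2+\alpha^2)}$. Let $\hat x$ maximize $\langle x',\hat u\rangle$ over the at most $2^k$ vectors $x'=(-1)^{Hs'}$, and let $\mathsf e$ be the fraction of rows where $\hat x_r\ne x_r$. From $\langle\hat x-x,\hat u\rangle\ge0$ we get
$$a_1Jn\,\mathsf e\le\max_{x'}|\langle x',u-a_1x\rangle|+\|\hat u-u\|_1.$$
Given $s$, the $n$ blocks of $u$ are independent. By Hoeffding's lemma, the maximum has mean at most $J\sqrt{2n\log2^{k+1}}\le2J\sqrt{nk}$. Thus $\mathbb E\,\mathsf e\le(2D^{-1/2}+\iota)/a_1$.

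Define
$$V_l^\circ=\frac1{2\pi\alpha aJ}\sum_{r:\,l(r)=l}x_r\sin2\pi\theta_r,$$
and define $\hat V_l$ in the same way from $\hat x$ and $\hat\theta$. Given $V_l$, the summands of $V^\circ_l$ are independent, with mean $a\sin(2\pi\alpha V_l)$. The bound $|\sin y-y|\le|y|^3/6$ and (5) give $\mathbb E(V^\circ_l-V_l)^2\le\epsilon/8$. By Jensen's inequality,
$$\frac1n\sum_l\mathbb E(\hat V_l-V_l^\circ)^2\le\frac{4\,\mathbb E\,\mathsf e+2\iota}{(2\pi\alpha a)^2}.$$
This is at most $\epsilon/8$ once $D$ is large and $\iota$ is small, in terms of $\epsilon,\alpha,\sigma$ only.

The average risk of the predictors $\hat V_l$ is therefore at most $\epsilon/2$. So the set $\mathcal L$ of indices $l$ for which the model with $Y=V_l$ has Bayes risk at most $\epsilon$ satisfies $|\mathcal L|\ge n/2$.

### D.4 Simulating the data from noisy parities

The simulator needs three ingredients.

First, let
$$\tilde w(x)=\frac{(1-\eta)\,w(x)-\eta\,w(x+1/2)}{1-2\eta}.$$
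By (5), this is a density on $\mathbb R/\mathbb Z$. If $E\sim\tilde w$ and $e\sim\mathrm{Bernoulli}(\eta)$ are independent, then $E+e/2$ has density $w$.

Second, let $\mathrm{bin}_N$ be the mass function of $\mathrm{Bin}(N,1/2)$. For $\gamma>0$, define a law on $\mathbb Z$ by
$$q_N(j)=\omega_N^{-1}\max_{i\in\mathbb Z}\ e^{-\gamma|i|}\,\mathrm{bin}_N(j+i),$$
where $\omega_N$ is the normalizer. The function $\mathrm{bin}_N$ is unimodal and bounded by $(N+1)^{-1/2}$. Therefore
$$\omega_N\le1+\sum_ie^{-\gamma|i|}\sum_j\big(\mathrm{bin}_N(j+i)-\mathrm{bin}_N(j)\big)_+\le1+\frac{2}{\gamma^2\sqrt{N+1}}.\tag{7}$$

Third, let $\tilde\psi$ be a step function with finitely many steps and values in $(0,1)$, chosen after all the constants. It replaces $\psi$, which need not be computable.

On input $y\in\{0,1\}^{Jn}$, the simulator proceeds as follows.

1. Generate all gadgets, masking with $\tilde\psi$, and keep only $\mathcal G$.
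2. Draw $V$ and independent $E_r\sim\tilde w$. Let $\vartheta_r$ be the fractional part of $y_r/2+\alpha V_{l(r)}+E_r$.
3. Draw independent $I_r\sim q_{N'_r}$. Set $\tilde B_r=I_r+\vartheta_r$ and $B_r=\tilde B_r+O_r$.
4. Generate the read-outs from $B$, masking with $\tilde\psi$. Output $(V,Z)$.

Let $P$ be the true law of $(V,Z)$. Let $Q$ be the simulated law when $y=Hs+e\bmod2$ as in Assumption 5.1, and let $Q_0$ be the simulated law when $y$ is uniform.

**Lemma D.2.** For every $\epsilon'>0$, the later constants and $\tilde\psi$ can be chosen so that $\mathrm{KL}(P\|Q)\le\epsilon'k$.

*Proof.* Apply the chain rule to $\mathcal G$, $s$, $V$, $\tilde B$ and the masked read-outs, in that order. The step for $V$ costs nothing.

*The key.* Under $P$, given $\mathcal G$, the bits $s_i$ are independent, and $s_i$ is uniform unless $N_i=0$. Under $Q$ they are all uniform. This step costs at most $ke^{-\nu_1/2}$.

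*The rows.* Under $Q$, given $(\mathcal G,s,V)$, the $\tilde B_r$ are independent with densities $q_{N'_r}(\lfloor b\rfloor)\,w(b-t_r)$. This is well defined because $t_r$ modulo 1 depends only on $(s,V)$.

By convexity of relative entropy, we may also condition on the hidden variables attached to the columns. The rows are then independent under $P$ as well. Let $p_r$ be the conditional density of $\tilde B_r$, and let
$$p_r^0(b)=\sum_j\mathrm{bin}_{N'_r}(j)\,\phi_\sigma(b-j-t_r)$$
be the density obtained by deleting $\zeta_r$ from (6). Joint convexity gives $\mathbb E\,\mathrm{KL}(p_r\|p^0_r)\le\mathbb E\zeta_r^2/(2\sigma^2)$.

By definition of $q_N$, we have $\mathrm{bin}_N(j)\le\omega_N\,q_N(\lfloor b\rfloor)\,e^{\gamma|\lfloor b\rfloor-j|}$. Hence, for every $b$,
$$p_r^0(b)\le\omega_{N'_r}\,C_\gamma\,e^{\gamma(1+|t_r|)}\ q_{N'_r}(\lfloor b\rfloor)\,w(b-t_r),\qquad C_\gamma=\sup_x\frac{\sum_je^{\gamma|x-j|}\phi_\sigma(x-j)}{w(x)},$$
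and $C_\gamma\to1$ as $\gamma\to0$. We have $\mathbb E|t_r|\le\Delta\nu_1+1$ and $\mathbb E(N'_r+1)^{-1}\le2/\nu_2$. With (7), each of the $JDk$ rows therefore costs at most
$$\gamma(2+\Delta\nu_1)+\log C_\gamma+\frac{3}{\gamma^2\sqrt{\nu_2}}+\frac{\delta^2(\Delta\nu_1+\nu_2)}{2\sigma^2}.$$
Choose $\nu_1$ large, then $\gamma$ small, then $\nu_2$ large, then $\delta$ small. The key and the rows together cost at most $\epsilon'k/2$. We can still decrease $\delta$ and then $\tau$, as Sections D.2 and D.3 require.

*The masks.* By data processing, the steps for $\mathcal G$ and the read-outs cost at most
$$\sum_{j\le d}\mathbb E\,\frac{(\psi(X_j)-\tilde\psi(X_j))^2}{\tilde\psi(X_j)(1-\tilde\psi(X_j))}.$$
The laws of the $X_j$ belong to a finite set that does not depend on $k$. For any small $\varrho>0$, we can therefore choose $\tilde\psi$ with values in $[\varrho,1-\varrho]$ and $\mathbb E(\psi-\tilde\psi)^2(X_j)\le4\varrho^2$ for all $j$. The cost is then at most $8\varrho d$, which is at most $\epsilon'k/2$ for small $\varrho$. ∎

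We take $\epsilon'$ such that $48\epsilon'/\epsilon^2<\min\{\epsilon/32,\ c_0/2\}$.

### D.5 Small networks would give a distinguisher

Suppose that, for every $l\in\mathcal L$, a network $f_l$ of size at most $S=2^{cd}$ satisfies $\mathbb E(V_l-f_l(Z))^2<1-\epsilon$. Consider
$$T=\sum_{l\in\mathcal L}\Big(V_lf_l(Z)-\tfrac12f_l(Z)^2\Big).$$

**Under $P$ and $Q$.** We have $\mathbb E_PT\ge\epsilon n/4$, $T\le|V|^2/2$ and $\mathbb E|V|^4\le3n^2$. By the Cauchy–Schwarz inequality, $P(T\ge\epsilon n/8)\ge\epsilon^2/48$. Every event $\mathcal A$ satisfies $\mathrm{KL}(P\|Q)\ge P(\mathcal A)\log(1/Q(\mathcal A))-\log2$. So Lemma D.2 gives
$$Q(T\ge\epsilon n/8)\ge\exp\big(-48(\epsilon'k+1)/\epsilon^2\big).\tag{8}$$

**Under $Q_0$.** Given $V$, the $\vartheta_r$ are independent. Their densities are shifts of $(w(x)+w(x+1/2))/2$, which is at most $1+3a^4$.

The simulated $Z$ depends on $V$ only through $\vartheta$. If $\vartheta$ were uniform and independent of $V$, we would have $\mathbb E\,e^T=1$. Hence $\mathbb E_{Q_0}e^T\le(1+3a^4)^{Jn}\le e^{6an}$. By (5) and Markov's inequality,
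$$Q_0(T\ge\epsilon n/8-2)\le e^{2-\epsilon n/16}.\tag{9}$$

**The circuit.** On input $y$, run the simulator, compute $T$ to within $1$, and accept if the result is at least $\epsilon n/8-1$.

A randomized Boolean circuit of size polynomial in $S$ and $k$ does this with failure probability at most $e^{-k}$. Indeed, Gaussians, $\tilde w$ and the finitely many laws $q_N$ can be sampled to $b$ digits at cost polynomial in $b$, with the real constants hard-wired. Every draw is at most $k^2$ in absolute value, except with probability $e^{-\Omega(k^2)}$. The fractional parts and $\tilde\psi$ are evaluated at variables with bounded densities, so rounding crosses a discontinuity with probability $2^{-b}\operatorname{poly}(k)$. Finally, on these inputs a network of size $S$ is $2^{\operatorname{poly}(S,k)}$-Lipschitz in its inputs, parameters and intermediate values. So $b=\operatorname{poly}(S,k)$ digits suffice.

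By (8) and (9), the advantage of this circuit is at least
$$\exp\big(-48(\epsilon'k+1)/\epsilon^2\big)-e^{2-\epsilon k/16}-2e^{-k}.$$
By the choice of $\epsilon'$, this exceeds $2^{-c_0k}$ for large $k$. By averaging, we can fix the random bits without reducing the advantage. Since $d=O(k)$, the circuit has size at most $2^{c_0k}$ when $c$ is small enough. This contradicts Assumption 5.1.

So for some $l\in\mathcal L$, every network of size at most $2^{cd}$ has risk at least $1-\epsilon$ for $Y=V_l$. By the definition of $\mathcal L$, the Bayes risk of this model is at most $\epsilon$. ∎
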